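# Stochastic Adam on Separable Data: Dimension-Free Test Error at Rate Õ(1/n)

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines, up to logarithms, how fast the test error of minibatch Adam can decay with the number of samples $n$ on linearly separable data. The previous high probability bound is $\mathcal O(d/\sqrt n)$ in dimension $d$. We show that unmodified Adam with a constant step size achieves $\mathcal O(\ln(n)/n)$, with no dependence on $d$, for all momentum factors and every stability constant $\epsilon\in(0,1]$. With a step size warm-up, and once $n$ exceeds a polynomial threshold, the last iterate has population risk $\widetilde{\mathcal O}((\gamma^{-2}+\epsilon^{-2})/n)$, where $\gamma$ is the margin. For fixed $\epsilon$, this is minimax optimal in both $n$ and $\gamma$ up to logarithms. Two lower bounds accompany these results. Without moving averages, batches of size $\Omega(1/(\epsilon\gamma))$ are necessary, although enough momentum permits batches of size one. A polynomial dependence on $1/\epsilon$ is also unavoidable, for a class of schedules that includes our warm-up.

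## 1 INTRODUCTION

Logistic regression on separable data is a basic test of how well an optimizer generalizes. With margin $\gamma$ and $n$ samples, stochastic gradient descent (SGD) reaches test error $\widetilde{\mathcal O}(1/(\gamma^2n))$ (see Wu et al., 2024), and no method does substantially better. Much less is known for Adam (Kingma & Ba, 2015). Given minibatch gradients $g_s$, it performs the coordinate-wise updates

$$m_s=\sum_{k=0}^s a_{s,k}g_k,\qquad v_s=\sum_{k=0}^s b_{s,k}g_k^2,\qquad w_{s+1}=w_s-\eta_s\frac{m_s}{\sqrt{v_s}+\epsilon},\tag{1}$$

where $a_{s,k}=\frac{(1-\beta_1)\beta_1^{s-k}}{1-\beta_1^{s+1}}$ and $b_{s,k}=\frac{(1-\beta_2)\beta_2^{s-k}}{1-\beta_2^{s+1}}$.

To our knowledge, the best test error guarantee for eq. (1) is Theorem 5 of *Understanding Adam through the Lens of Duality*, cited below as [UAD]. For $\beta_1\le\beta_2$, a specific step size, and $t=\sqrt n$ batches of size $\sqrt n$, it states that with high probability some iterate has test error at most

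$$\frac{2048R^2}{(1-\beta_1)^{5/2}\,\epsilon^2\gamma^3\sqrt n}.\tag{2}$$

Here $R$ bounds the $\ell_1$ norm of the data, so $R^2$ can be as large as $d$. That paper asks whether the bound can be improved, and whether the moving averages can be shown to help. We answer both questions positively.

**Contribution.** We bound the total difference between Adam's steps and momentum SGD steps, and absorb it into a perceptron argument. This gives the following.

- The rate improves from $1/\sqrt n$ to $\ln(n)/n$, and neither $R$ nor the condition $\beta_1\le\beta_2$ is needed.
- With warm-up, the guarantee holds for the last iterate and has the optimal dependence on the margin, up to logarithms.
- Lower bounds explain the roles of the batch size and of $\epsilon$.

In more detail:

1. **Perturbation framework (cf. Section 3).** Two deterministic lemmas control Adam from its first step, including the phase in which $\sqrt{v_s}$ is far larger than $\epsilon$. No projection or bound on the iterates is assumed.

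2. **Fast rates (cf. Section 4).** Theorem 3 treats constant step sizes and any batch size above a threshold of order $\sqrt{1-\beta_1}/(\epsilon\gamma)$. Theorem 4 adds warm-up. It gives test error $\widetilde{\mathcal O}\big((\gamma^{-2}+(\epsilon\gamma)^{-1})/n\big)$ on average over the second half of the run, and $\widetilde{\mathcal O}\big((\gamma^{-2}+\epsilon^{-2})/n\big)$ at the last iterate. For large $n$ it covers the batch size and iteration count of eq. (2).

3. **Lower bounds (cf. Section 5).** Theorem 5 shows that the batch size threshold is sharp when $\beta_1=\beta_2=0$. Theorem 6 gives a lower bound of order $(1-\beta_1)/(\sqrt\epsilon\,\gamma n)$.

Section 2 fixes notation, Sections 6 and 7 discuss related work and open problems, and the appendices contain all proofs.

## 2 PRELIMINARIES

**Notation and Assumptions.** The norm $\|\cdot\|$ is Euclidean, and $\lesssim$ hides universal constants only. An example $(x,y)\in\mathbb R^d\times\{\pm1\}$ is represented by $z=yx\sim\mathcal D$.

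**Assumption 1.** *There are a unit vector $u$ and a number $\gamma>0$ such that $\|z\|\le1$ and $\langle u,z\rangle\ge\gamma$ almost surely.*

With $\ell(r)=\ln(1+e^{-r})$, define

$$\mathcal R(w)=\mathbb E\,\ell(\langle w,z\rangle),\qquad G(w)=\mathbb E\,|\ell'(\langle w,z\rangle)|,\qquad \operatorname{err}(w)=\Pr(\langle w,z\rangle\le0).$$

Ties count as errors, so $\operatorname{err}(0)=1$.

Throughout, $\beta_1,\beta_2\in[0,1)$, $\epsilon\in(0,1]$, $\delta\in(0,1)$, and $w_0=m_{-1}=v_{-1}=0$. Each step draws $B$ fresh independent examples, so $w_t$ depends on $n=Bt$ samples. Let $\widehat{\mathcal R}_s$ be the average loss on batch $s$, and let $\widehat G_s$ be the batch average of $|\ell'(\langle w_s,z\rangle)|$. Write

$$g_s=\nabla\widehat{\mathcal R}_s(w_s),\qquad \nabla_s=\nabla\mathcal R(w_s),\qquad \xi_s=g_s-\nabla_s,\qquad G_s=G(w_s).$$

Since $\ell''\le|\ell'|\le\min\{\ell,1\}$ and $\ell''\le1/4$, the gradient $\nabla\mathcal R$ is $\frac14$-Lipschitz, and

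$$\begin{gathered}\operatorname{err}\le2G\le2\mathcal R,\qquad \|\nabla\mathcal R\|\le G,\qquad \mathcal R(w')\le e^{\|w'-w\|}\mathcal R(w),\\ \gamma\widehat G_s\le-\langle u,g_s\rangle\le\|g_s\|\le\widehat G_s\le1.\end{gathered}\tag{3}$$

Our benchmark is the following classical fact. For $\gamma\le1/2$ and $n\ge\gamma^{-2}$, every learner has error $\Omega(1/(\gamma^2n))$ with constant probability on some distribution satisfying Assumption 1. This is the VC lower bound of Ehrenfeucht et al. (1989), applied to $\lfloor\gamma^{-2}\rfloor$ orthonormal inputs.

## 3 PERTURBATION FRAMEWORK AND THE PERCEPTRON

**Distortion analysis.** Put $h_s=\eta_s/\epsilon$ and $D_s=\sqrt{v_s}+\epsilon$. Then eq. (1) reads

$$w_{s+1}=w_s-h_sm_s+\Delta_s,\qquad \Delta_s:=h_s\frac{m_s\sqrt{v_s}}{D_s}.\tag{4}$$

We call $\Delta_s$ the *distortion*. At a single step it can nearly cancel $h_sm_s$. Its total size, however, is controlled by the raw and the averaged gradient noise,

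$$X_t=\sum_{s<t}\|\xi_s\|^2,\qquad Y_t=\sum_{s<t}\|\bar\xi_s\|^2,\qquad\text{where }\ \bar\xi_s=\sum_{k\le s}a_{s,k}\xi_k.$$

**Lemma 1.** *Suppose $\eta_s=\eta\in(0,\epsilon(1-\beta_1)]$ for $s<t$, and let $h=\eta/\epsilon$. For every realization of the data and every $\lambda\in(0,1]$,*

$$\sum_{s<t}\|\Delta_s\|\lesssim\frac h\lambda\left(\frac1\eta+\frac{Y_t}\epsilon\right)+h\lambda\left(\frac1{1-\beta_2}+\frac{X_t}\epsilon\right).$$

The lemma holds pathwise, so the correlation between Adam's numerator and denominator never has to be estimated.

**Perceptron analysis.** The second lemma extends the argument of Novikoff (1962) to perturbed updates. It uses the logarithmically scaled comparator of Ji & Telgarsky (2018).

**Lemma 2.** *For $r\le s<T$, suppose $x_{s+1}=x_s-h_sg_s+\Delta'_s$, $\|x_s-w_s\|\le2$, and $h_s\widehat G_s\le1$. With all sums over $r\le s<T$, let*

$$A=\|x_r\|+\sum\|\Delta_s'\|+\gamma^{-1}\ln\Big(e+\sum h_s\Big).$$

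*Then*

$$\max_{r\le s\le T}\|x_s\|\le9A,\qquad\sum h_s\widehat G_s\le\frac{9A}\gamma,\qquad\sum h_s\widehat{\mathcal R}_s(w_s)\le32A^2.$$

## 4 FAST RATES WITH STOCHASTIC GRADIENTS

We begin with constant step sizes.

**Theorem 3.** *There is a universal constant $C$ such that the following holds under Assumption 1. Run eq. (1) with a constant step size $\eta$ and batch size $B$ satisfying*

$$0<\eta\le\epsilon(1-\beta_1),\qquad B\ge\frac{C\sqrt{1-\beta_1}}{\epsilon\gamma}.$$

*Then with probability at least $1-\delta$, simultaneously for all $t\ge1$,*

$$\sum_{s<t}\operatorname{err}(w_s)\lesssim\frac{\epsilon\ln(e+t)}{\eta\gamma^2}+\frac1\gamma\left(1+\frac1{B\epsilon\gamma}\right)\left(\frac1\eta+\frac1{1-\beta_2}+\frac{\ln(3/\delta)}\epsilon\right).$$

We make three remarks.

1. Take $\eta=\epsilon(1-\beta_1)$ and $B=\lceil C/(\epsilon\gamma)\rceil$. If $1-\beta_2\ge\eta$, as holds for the usual defaults, then
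$$\frac1t\sum_{s<t}\operatorname{err}(w_s)\lesssim\frac1{(1-\beta_1)\,n}\left(\frac{\ln(e+n)}{\epsilon\gamma^3}+\frac{\ln(3/\delta)}{\epsilon^2\gamma^2}\right).$$
Compared with eq. (2), $\sqrt n$ becomes $n$ and $R$ disappears. No power of $1/\epsilon$, $1/\gamma$ or $1/(1-\beta_1)$ increases.

2. There is no conflict with the $\Omega(d)$ sample lower bound in Theorem 6 of [UAD], whose distribution has Euclidean margin $1/\sqrt d$.

3. We compare with eq. (2) as stated and use nothing from its proof. That proof ends by bounding the error by $4G^2$. This fails when a small mass $p$ has slightly negative margin and the rest has large margin, since then $G\approx p/2$. With the valid bound $2G$, that argument gives only $n^{-1/4}$.

To sketch the proof, let $M=\sum_{s<t}\widehat G_s$. The noise shrinks with the error: up to additive terms, $X_t\lesssim M/B$ and $Y_t\lesssim(1-\beta_1)M/B$. With $\lambda=\sqrt{1-\beta_1}$, Lemma 1 bounds the total distortion by a quantity independent of $t$, plus a multiple of $h\sqrt{1-\beta_1}\,M/(B\epsilon)$. Lemma 2 bounds $h\gamma M$ in terms of the total distortion and a logarithm. Under the batch size condition, the two inequalities can be solved for $M$.

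**Warm-up.** In Theorem 3, each sample moves the iterate by roughly $h/B$ at most, which wastes a large batch. Larger steps become safe as the risk falls. The next theorem therefore doubles the step size at regular intervals.

**Theorem 4.** *There are universal constants $c,C>0$ such that the following holds under Assumption 1. Let $n=Bt$ and*

$$\kappa=1-\max\{\beta_1,\beta_2\},\qquad\iota=\lceil3\ln(2n/\delta)\rceil,\qquad\rho=\frac1\epsilon+\frac\iota\gamma,\qquad N=\left\lfloor\frac t{2\iota}\right\rfloor.$$

*Suppose that*

$$B\ge\frac{C\iota^2\rho}{\epsilon\gamma},\qquad t\ge\frac{C\iota^3\rho^3}{\kappa^2\epsilon\gamma},\qquad\eta_s=\epsilon\min\left\{\frac{2^{\lfloor s/N\rfloor}\kappa}\iota,\ \frac{c^2B}{\iota^3}\right\}.\tag{5}$$

*Then with probability at least $1-\delta$,*

$$\operatorname{err}(w_t)\le2\mathcal R(w_t)\lesssim\frac{\iota^3\rho^2}n,\qquad\frac1t\sum_{t/2\le s\le t}\operatorname{err}(w_s)\lesssim\frac{\iota^3\rho}{\gamma n}.$$

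The choice $B=t=\sqrt n$ satisfies eq. (5) once $n$ exceeds a polynomial in $1/\epsilon$, $1/\gamma$, $1/\kappa$ and $\ln(1/\delta)$. The momentum factors affect this threshold but not the bounds. Both bounds are $\widetilde{\mathcal O}(1/(\gamma^2n))$ when $\epsilon\ge\gamma$. For smaller $\epsilon$, they lose a factor depending only on $\epsilon$.

The proof first uses the constant step analysis to find a time at which the risk and both moment estimates are small. An induction then couples two facts. While the risk is small, Adam stays close to an undistorted gradient sequence. While it stays close, the risk cannot grow by more than a constant factor. The second fact is a multiplicative version of the suffix averaging argument of Shamir & Zhang (2013).

## 5 LOWER BOUNDS

Without moving averages, the batch size condition of Theorem 3 is necessary up to a constant.

**Theorem 5.** *There is a universal constant $c>0$ such that the following holds. Let $\beta_1=\beta_2=0$, $\gamma\le c$ and $B\le c/(\epsilon\gamma)$. There is a distribution on $\mathbb R^4$ satisfying Assumption 1 such that, for every constant step size $\eta>0$, with probability at least $c$,*

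$$\operatorname{err}(w_s)\ge c/B\quad\text{for all }s\ge0.$$

By Theorem 3, Adam learns the same distribution with the same batch size, even $B=1$, once $\sqrt{1-\beta_1}\le B\epsilon\gamma/C$. Averaging can therefore turn permanent failure into a rate of $\ln(n)/n$.

The next bound shows that $\epsilon$ cannot be removed from Theorem 4.

**Theorem 6.** *Let $\epsilon,\gamma\le1/16$, $B\ge1/(\epsilon\gamma)$ and $n=Bt$, with arbitrary $\beta_1,\beta_2$. There is a distribution in dimension $\lfloor1/\epsilon\rfloor+2$ satisfying Assumption 1 such that, with probability at least $1/2$, every schedule with $0\le\eta_s\le\epsilon B$ has*

$$\min_{s\le t}\operatorname{err}(w_s)\ge\frac{1-\beta_1}{2400\,\sqrt\epsilon\,\gamma n}.$$

In the construction, a common example has many entries of size $\epsilon$. Normalization inflates the corresponding weights, and rare examples need many updates to undo this.

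## 6 FURTHER RELATED WORK

**Stochastic Adaptive Methods.** Descent analyses of Adam include Zaheer et al. (2018), Défossez et al. (2022) and Li et al. (2023). The first step of Lemma 1, which tracks the error of $m_s$ as an estimate of $\nabla_s$, is of the kind used by Li et al. The general stochastic rate in this literature is about $n^{-1/4}$ for the gradient norm. Through $\gamma G\le\|\nabla\mathcal R\|$, it gives test error of the same order. The bias exploited in Theorem 5 also underlies the counterexamples of Reddi et al. (2018) and Karimireddy et al. (2019). Cutkosky & Mehta (2020) showed that momentum can replace large batches in normalized SGD. Li, Tang & Zou (2026) prove such a trade-off for the training margin of stochastic steepest descent.

**Adam on separable data.** Full-batch Adam favors the $\ell_\infty$ margin when $\epsilon=0$ (Zhang et al., 2024; [UAD]), and eventually the $\ell_2$ margin when $\epsilon>0$ (Wang et al., 2022). Fan & Szepesvári (2026) quantify the transition. They write the late full-batch trajectory as gradient steps plus a summable perturbation of data-dependent size, which is the closest precedent we know for Lemma 1. The bound here is explicit, starts at time zero, and allows stochastic gradients. We do not address full-batch margin rates.

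**Last iterates and growing step sizes.** Harvey et al. (2019) gave a high probability version of suffix averaging. Last-iterate rates for SGD under interpolation appear in Attia et al. (2025) and Schliserman & Koren (2026). Kale et al. (2026) use increasing step sizes to accelerate gradient descent on separable logistic regression while keeping it stable. Our warm-up follows the same principle.

## 7 CONCLUDING REMARKS AND OPEN PROBLEMS

For fixed $\epsilon$, Adam has the sample efficiency of the perceptron, up to logarithms and a burn-in. The dependence on $\epsilon$ is not settled: the average error in Theorem 4 scales as $\epsilon^{-1}$, while Theorem 6 gives $\epsilon^{-1/2}$. Like eq. (2), our upper bounds require very large samples at the default $\epsilon=10^{-8}$.

The batch size threshold is proved sharp only for $\beta_1=\beta_2=0$. Does a long second moment memory lower it further?

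## A ORGANIZATION

1. Appendix B collects facts about moving averages and adapted sums.
2. Appendix C proves Lemmas 1 and 2.
3. Appendix D proves Theorems 3 and 4.
4. Appendix E proves Theorems 5 and 6.

We use Ville's inequality repeatedly: a nonnegative supermartingale started at 1 ever exceeds $e^\iota$ with probability at most $e^{-\iota}$.

## B TECHNICAL LEMMAS

The definition of the weights gives

$$m_s=(1-a_{s,s})m_{s-1}+a_{s,s}g_s,\qquad 1-\beta_1\le a_{s,s}\le1,\qquad\sum_{k\le q}a_{s,k}\le\beta_1^{s-q}\quad(q\le s).\tag{6}$$

If $s\ge\lfloor1/(1-\beta_1)\rfloor$, then $1-\beta_1^{s+1}\ge1/2$ and $a_{s,s}\le2(1-\beta_1)$. The same statements hold with $(v,g^2,b,\beta_2)$ in place of $(m,g,a,\beta_1)$. In particular,

$$\|m_s\|\le\beta_1\|m_{s-1}\|+2(1-\beta_1)\widehat G_s\qquad\text{for }s\ge1/(1-\beta_1).\tag{7}$$

**Lemma 7.** *For $0\le r<T$, the following hold.*

1. $\big\|\sum_{s=r}^{T-1}(g_s-m_s)\big\|\le\frac2{1-\beta_1}\max_{r-1\le s<T}\|m_s\|$.
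2. *If $r\ge1/(1-\beta_1)$, then* $\sum_{s=r}^{T-1}\|m_s\|\le\frac{\|m_{r-1}\|}{1-\beta_1}+2\sum_{s=r}^{T-1}\widehat G_s$.
3. *With $\kappa=1-\max\{\beta_1,\beta_2\}$, we have* $\kappa\sum_{s<T}(\|m_s\|+\|\sqrt{v_s}\|_\infty)\le3\sum_{s<T}\widehat G_s$.

*Proof.* By eq. (6), $g_s-m_s=c_s(m_s-m_{s-1})$, where $c_s=1/a_{s,s}-1$ is nondecreasing and lies in $[0,1/(1-\beta_1)]$. The sum in part 1 therefore equals

$$c_{T-1}m_{T-1}-c_rm_{r-1}-\sum_{s=r}^{T-2}(c_{s+1}-c_s)m_s.$$

The absolute values of the coefficients add up to $2c_{T-1}$, which proves part 1. Part 2 follows by summing eq. (7).

For part 3, sum the inequalities

$$\|m_s\|\le\beta_1\|m_{s-1}\|+\widehat G_s,\qquad \|\sqrt{v_s}\|_\infty\le\sqrt{\beta_2}\,\|\sqrt{v_{s-1}}\|_\infty+\widehat G_s,$$

and use $1-\sqrt{\beta_2}\ge(1-\beta_2)/2$. ∎

**Lemma 8.** *Let $Z_i\in[0,L]$ be adapted, with conditional means $\bar Z_i$. Each of the following holds with probability at least $1-e^{-\iota}$, simultaneously for all $k$:*

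$$\sum_{i\le k}Z_i\le2\sum_{i\le k}\bar Z_i+L\iota,\qquad\qquad\sum_{i\le k}\bar Z_i\le2\sum_{i\le k}Z_i+2L\iota.$$

*Proof.* On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. Hence $\exp(\sum(Z_i-2\bar Z_i)/L)$ and $\exp(\sum(\bar Z_i/2-Z_i)/L)$ are supermartingales. Apply Ville's inequality. ∎

## C PERTURBATION ANALYSIS

*Proof of Lemma 1.* Write $\|x\|_{(s)}^2=\sum_jx_j^2/D_{sj}$, which is at most $\|x\|^2/\epsilon$. Set

$$P=\sum_{s<t}\|m_s\|_{(s)}^2,\qquad Q=\sum_{s<t}\|\nabla_s\|_{(s)}^2.$$

Note that $\|w_{s+1}-w_s\|^2\le\eta h\|m_s\|_{(s)}^2$.

*Step 1: descent.* Smoothness and polarization give

$$\mathcal R(w_{s+1})\le\mathcal R(w_s)-\frac\eta2\left(\|\nabla_s\|_{(s)}^2+\|m_s\|_{(s)}^2-\frac{\|m_s-\nabla_s\|^2}\epsilon\right)+\frac{\eta h}8\|m_s\|_{(s)}^2.\tag{8}$$

We have $m_s-\nabla_s=\bar\xi_s+\sum_ka_{s,k}(\nabla_k-\nabla_s)$. By smoothness and eq. (6),

$$\|m_s-\nabla_s\|\le\|\bar\xi_s\|+\frac14\sum_{q<s}\beta_1^{s-q}\|w_{q+1}-w_q\|.$$

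Young's convolution inequality and $h\le1-\beta_1$ now yield

$$\frac1\epsilon\sum_{s<t}\|m_s-\nabla_s\|^2\le\frac{2Y_t}\epsilon+\frac{h^2P}{8(1-\beta_1)^2}\le\frac{2Y_t}\epsilon+\frac P8.$$

Sum eq. (8), using $\mathcal R(0)\le1$, $\mathcal R\ge0$ and $h\le1$. This gives

$$Q+\frac P2\le\frac2\eta+\frac{2Y_t}\epsilon.\tag{9}$$

*Step 2: the second moment.* Let $\omega_s=\max_jv_{sj}/D_{sj}$, which is at most 1. Since $D_s\ge\sqrt{1-b_{s,s}}\,D_{s-1}$, the recursion for $v_s$ gives

$$\omega_s\le\sqrt{1-b_{s,s}}\;\omega_{s-1}+b_{s,s}\|g_s\|_{(s)}^2.$$

For $s\ge\lfloor1/(1-\beta_2)\rfloor$, the right side is at most $\sqrt{\beta_2}\,\omega_{s-1}+2(1-\beta_2)\|g_s\|_{(s)}^2$. Sum over these $s$, and bound each earlier $\omega_s$ by 1, to obtain

$$\sum_{s<t}\omega_s\le\frac3{1-\beta_2}+4\sum_{s<t}\|g_s\|_{(s)}^2\le\frac3{1-\beta_2}+8Q+\frac{8X_t}\epsilon.\tag{10}$$

*Step 3: the distortion.* By eq. (4),

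$$\|\Delta_s\|\le h\|m_s\|_{(s)}\sqrt{\omega_s}\le\frac h2\left(\frac{\|m_s\|_{(s)}^2}\lambda+\lambda\omega_s\right).$$

Sum over $s$, and apply eqs. (9) and (10) together with $\lambda Q\le Q/\lambda$. ∎

*Proof of Lemma 2.* Let $\bar u=\gamma^{-1}\ln(e+\sum h_s)\,u$. Since $\ell(r)\le e^{-r}$, we have $\sum h_s\widehat{\mathcal R}_s(\bar u)\le1$. Put $L=\max_{r\le s\le T}\|x_s-\bar u\|$ and $M=\sum h_s\widehat G_s$. By eq. (3),

$$\gamma M\le\langle u,x_T-x_r\rangle+\sum\|\Delta_s'\|\le L+A.\tag{11}$$

As $A\ge1/\gamma\ge1$, this implies $M\le A(L+A)$.

Next, $\|x_{s+1}-\bar u\|^2\le\|x_s-h_sg_s-\bar u\|^2+2\langle\Delta_s',x_{s+1}-\bar u\rangle$. Expand the square and use convexity of $\widehat{\mathcal R}_s$ at $w_s$. The hypotheses bound $2h_s\langle g_s,w_s-x_s\rangle+h_s^2\|g_s\|^2$ by $5h_s\widehat G_s$, so

$$\|x_{s+1}-\bar u\|^2\le\|x_s-\bar u\|^2-2h_s\big(\widehat{\mathcal R}_s(w_s)-\widehat{\mathcal R}_s(\bar u)\big)+5h_s\widehat G_s+2L\|\Delta_s'\|.$$

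Summing over initial segments shows that both $L^2$ and $2\sum h_s\widehat{\mathcal R}_s(w_s)$ are at most

$$A^2+2+5M+2LA\le8A^2+7AL.$$

Hence $L\le8A$. The three claims follow from this bound, eq. (11), and $\|\bar u\|\le A$. ∎

## D UPPER BOUNDS FOR STOCHASTIC ADAM

### D.1 Concentration of the noise

Write $M_t=\sum_{s<t}\widehat G_s$.

**Lemma 9.** *For any deterministic schedule and any $\iota\ge1$, with probability at least $1-3e^{-\iota}$, for all $t$,*

$$\sum_{s<t}G_s\le2M_t+2\iota,\qquad X_t\le\frac{4M_t}B+8\iota,\qquad Y_t\le\frac4{1-\beta_1}+8(1-\beta_1)X_t+8\iota.$$

*Proof.* The first claim is Lemma 8. The variable $\|\xi_s\|^2$ lies in $[0,4]$ and has conditional mean at most $G_s/B$. So Lemma 8 and the first claim give the second.

For the third, let $\mu_{-1}=0$ and $\mu_s=\beta_1\mu_{s-1}+(1-\beta_1)\xi_s$. Expand $\|\mu_s\|^2$, sum over $s$, and divide by $1-\beta_1^2$:

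$$\sum_{s<t}\|\mu_s\|^2\le\frac{2\beta_1}{1+\beta_1}\sum_{s<t}\langle\mu_{s-1},\xi_s\rangle+(1-\beta_1)X_t.$$

Conditionally on the past, $\langle\mu_{s-1},\xi_s\rangle$ is centered and lies in an interval of length $2\|\mu_{s-1}\|$. By Hoeffding's lemma and Ville's inequality, with probability at least $1-e^{-\iota}$ the first term on the right is at most $\frac12\sum_{s<t}\|\mu_{s-1}\|^2+\iota$ for all $t$. Thus

$$\sum_{s<t}\|\mu_s\|^2\le2(1-\beta_1)X_t+2\iota.$$

Finally, $\bar\xi_s=\mu_s/(1-\beta_1^{s+1})$. Its norm is at most $2\|\mu_s\|$ for $s\ge\lfloor1/(1-\beta_1)\rfloor$, and at most 2 for earlier $s$. ∎

### D.2 Constant step size

*Proof of Theorem 3.* Work on the event of Lemma 9 with $\iota=\ln(3/\delta)$. Set

$$K=\frac1\eta+\frac1{1-\beta_2}+\frac\iota\epsilon,\qquad U=\frac{\ln(e+t)}\gamma,\qquad A_t=U+\sum_{s<t}\|\Delta_s\|.$$

Insert Lemma 9 into Lemma 1, and use $1/(\epsilon(1-\beta_1))\le1/\eta$. For a universal $C_1$ and every $\lambda\in[\sqrt{1-\beta_1},1]$, this gives

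$$A_t\le U+C_1h\left(\frac K\lambda+\frac{\lambda M_t}{B\epsilon}\right).\tag{12}$$

Choose $\lambda=\min\{1,B\epsilon\gamma/(18C_1)\}$. The batch size condition with $C=18C_1$ makes this choice admissible.

Define $x_0=0$ and $x_{s+1}=x_s-hg_s+\Delta_s$. Then $w_s-x_s=h\sum_{k<s}(g_k-m_k)$, which has norm at most 2 by Lemma 7(1). Also $h\widehat G_s\le h\le1$. Lemma 2 therefore gives

$$\max_{s\le t}\|w_s\|\le9A_t+2,\qquad hM_t\le\frac{9A_t}\gamma,\qquad h\sum_{s<t}\widehat{\mathcal R}_s(w_s)\le32A_t^2.\tag{13}$$

By the middle inequality and the choice of $\lambda$, the term containing $M_t$ in eq. (12) is at most $A_t/2$. Hence

$$A_t\le2U+2C_1hK/\lambda.\tag{14}$$

It follows that

$$\sum_{s<t}\operatorname{err}(w_s)\le4M_t+4\iota\lesssim \frac U{h\gamma}+\frac K{\lambda\gamma},$$

which is the stated bound. ∎

### D.3 Warm-up and the last iterate

We use the notation of Theorem 4 with $c=10^{-3}$, and set

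$$\tau=\frac c\iota,\qquad H=\frac{\tau^2B}\iota,\qquad\nu=\frac{c'\tau\epsilon\gamma}\rho.$$

Here $c'\le c/8$ is a small universal constant, and the constant $C$ of eq. (5) is chosen after it. Constants hidden in $\lesssim$ below depend on neither $c'$ nor $C$. For any prescribed universal $C'\ge2$, taking $C$ large ensures

$$B\ge\frac\iota\nu,\qquad\frac{8\nu}\iota\le\tau^2,\qquad N\ge\frac{C'\iota\rho^2}{\kappa^2\nu}\ge\frac{C'\rho^2}{\kappa\tau^2}\ge\frac2\kappa.\tag{15}$$

Thus $h_0=\kappa/\iota\le H$ and $h_s=\min\{2^{\lfloor s/N\rfloor}h_0,H\}$. Since $H/h_0\le n\le2^\iota$, the sequence $h_s$ takes at most $2\iota$ values and equals $H$ for $s\ge t/2$. For the analysis only, we also draw a batch at step $t$; it does not affect $w_t$.

Let $y_{r,s}=\sum_{k=r}^{s-1}h_kg_k$, and let $\chi_s$ be the indicator of $\|w_s\|\le C_2\rho$. The universal constant $C_2\ge1$ is chosen to exceed the constants in the bounds $\|w_s\|\lesssim\rho$ below. Those constants do not depend on $C_2$.

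**Lemma 10.** *With probability at least $1-\delta$, the conclusions of Lemma 9 hold, and so do the following for all $0\le r\le T\le t$, with sums over $r\le s\le T$.*

1. *For all nonnegative nondecreasing weights $p_s$:* $\sum p_s\widehat G_s\le2\sum p_sG_s+p_T\iota/B$.
2. $\sum h_sG_s\le2\sum h_s\widehat G_s+1$.
3. $\sum\chi_sh_s\mathcal R(w_s)\le2\sum h_s\widehat{\mathcal R}_s(w_s)+C_2\rho$.
4. $\sum h_s\langle\xi_s,y_{r,s}\rangle\le\tau\sum h_sG_s+2\tau\max_{r\le s\le T}\|y_{r,s}\|^2+2\tau^3$.

*Proof.* Fix $r$, and reveal the examples one at a time.

Lemma 8, applied to $|\ell'|/B$, gives part 1 for unit weights. General weights are nonnegative combinations of indicators of intervals $[r',T]$, with coefficients summing to $p_T$. So the general case follows once the unit case holds for every starting point.

Parts 2 and 3 follow from Lemma 8 applied to $h_s|\ell'|/B$ and $\chi_sh_s\ell/B$. Here we use $h_s/B\le\tau^2/\iota$ and $\ell(\langle w,z\rangle)\le1+\|w\|$.

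For part 4, fix $L\in\{\tau,2\tau,\dots,n\tau\}$. To an example $z$ in batch $s$, assign

$$Z=\frac{h_s}B\,\ell'(\langle w_s,z\rangle)\,\langle z,y_{r,s}\rangle\,\mathbf 1[\|y_{r,s}\|\le L].$$

With $\theta=\iota/(\tau L^2)$, we have $\theta|Z|\le\tau/L\le1$ and, conditionally on the past, $\theta\,\mathbb EZ^2\le\tau h_sG_s/B$. Use $e^x\le1+x+x^2$ for $|x|\le1$, and apply Ville's inequality. With probability at least $1-e^{-\iota}$, for all $T$,

$$\sum(Z-\mathbb EZ)\le\tau\sum h_sG_s+\tau L^2.$$

Since $\|y_{r,s}\|\le Ht\le n\tau$, we may take $L$ to be the smallest grid value that is at least $\max_{r\le s\le T}\|y_{r,s}\|$. This gives part 4.

In total we used at most $3+(t+1)(n+3)\le8n^3$ events, each failing with probability at most $e^{-\iota}\le\delta/(8n^3)$. ∎

The rest of the argument is deterministic on this event.

**Lemma 11.** *Let $r_0\le T\le t$. Suppose that $x_{s+1}=x_s-h_sg_s$, $\|x_s-w_s\|\le\tau$ and $h_s\widehat G_s\le\tau$ for $r_0\le s\le T$. Write $F_s=\mathcal R(x_s)$ and*

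$$\bar F_r=\frac{\sum_{s=r}^Th_sF_s}{\sum_{s=r}^Th_s}.$$

*Then $F_T\le2\bar F_r\le4F_r$ for every $r\in[r_0,T]$.*

*Proof.* Fix $r$. Let $y_s=y_{r,s}=x_r-x_s$, and put

$$L=\max_{r\le s\le T+1}\|y_s\|,\qquad S=\sum_{s=r}^Th_sF_s,\qquad S_0=F_r\sum_{s=r}^Th_s.$$

By eq. (3), $G_s\le2F_s$, so Lemma 10(1) gives $\sum_{s=r}^Th_s\widehat G_s\le4S+\tau^2$. Convexity and eq. (3) also give

$$\langle\nabla_s,y_s\rangle\le F_r-\mathcal R(w_s)+\tau G_s\le F_r-(1-2\tau)F_s.$$

Expand $\|y_{s+1}\|^2=\|y_s+h_sg_s\|^2$, use $h_s^2\|g_s\|^2\le\tau h_s\widehat G_s$, and apply Lemma 10(4). For every $k\in[r,T]$,

$$\|y_{k+1}\|^2+2(1-2\tau)\sum_{s=r}^kh_sF_s\le2S_0+8\tau S+4\tau L^2+5\tau^3.$$

Maximizing over $k$ gives $L^2\le4S_0+16\tau S+10\tau^3$. Substituting this into the case $k=T$ gives

$$(1-10\tau)S\le(1+8\tau)S_0+5\tau^3.$$

If $S\ge\tau^2$, this implies $S_0\ge(1-23\tau)S$. If $S<\tau^2$, then $L\le4S+\tau^2\le\tau$. In that case $F_s\le e^\tau F_r$ on $[r,T]$, and the same inequality holds. We have shown that

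$$F_r\ge(1-23\tau)\bar F_r\qquad\text{for all }r\in[r_0,T].\tag{16}$$

In particular, $\bar F_r\le2F_r$.

For $r<T$, let $W=\sum_{s=r+1}^Th_s$, which is at least $(T-r)h_r$. By eq. (16),

$$W\bar F_{r+1}=(W+h_r)\bar F_r-h_rF_r\le(W+23\tau h_r)\bar F_r.$$

Hence $\bar F_{r+1}\le(1+23\tau/(T-r))\bar F_r$. Iterating,

$$F_T=\bar F_T\le e^{23\tau(1+\ln t)}\bar F_r\le e^{23c}\bar F_r\le2\bar F_r.\qquad∎$$

*Proof of Theorem 4.*

*Step 1: a good starting time.* The step size is constant for $s<N$. So eqs. (13) and (14) apply with horizon $N$, the present $\iota$, and $\lambda=1$. As $h_0K\le3/\epsilon$, we get $A_N\lesssim\rho$, and hence $\|w_s\|\lesssim\rho$ for $s\le N$. By eq. (13), Lemma 10(3) and Lemma 7(3),

$$\sum_{s<N}\big(\mathcal R(w_s)+\kappa\|m_s\|+\kappa\|\sqrt{v_s}\|_\infty\big)\lesssim\frac{\rho^2}{h_0}.$$

By averaging and eq. (15), some $r_0\in[N/2,N)$ satisfies

$$\mathcal R(w_{r_0})\le\kappa\nu,\qquad\|m_{r_0-1}\|\le\nu,\qquad\|\sqrt{v_{r_0-1}}\|_\infty\le\nu.$$

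Set $x_{r_0}=w_{r_0}$, $x_{s+1}=x_s-h_sg_s$ and $F_s=\mathcal R(x_s)$. We prove by induction that for $r_0\le s\le t$,

$$\|w_s-x_s\|\le\tau,\qquad F_s\le4\kappa\nu,\qquad h_sF_s\le\kappa\tau^2.\tag{17}$$

This holds at $r_0$ by eq. (15). Let $r_0<T\le t$, and assume it on $[r_0,T)$.

*Step 2: the moments stay small.* Let $s\in[r_0,T)$. Then $G_s\le2F_s$, so Lemma 10(1) gives

$$h_s\widehat G_s\le5\tau^2,\qquad\widehat G_s\le17\nu.$$

Since $v_s$ is a convex combination of $v_{r_0-1},g_{r_0}^2,\dots,g_s^2$, we have $\|\sqrt{v_s}\|_\infty\le17\nu$.

Put $\beta=(1+\beta_1)/2$. From $N\ge2/\kappa$ we get $2^{1/N}\beta_1\le\beta$. Hence $h_s\beta_1^{s-k}\le2h_k\beta^{s-k}$ for $k\le s$. Unroll eq. (7), and apply Lemma 10(1) with weights $\beta_1^{s-k}$:

$$\begin{aligned}h_s\|m_s\|&\le2h_0\nu+2(1-\beta_1)\Big(4\sum_{k=r_0}^s\beta^{s-k}h_kG_k+\tau^2\Big)\\&\le\kappa\tau^2+32\kappa\tau^2+2(1-\beta_1)\tau^2\ \le\ 35(1-\beta_1)\tau^2.\end{aligned}\tag{18}$$

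The final bound also holds for $s=r_0-1$.

*Step 3: Adam stays close to $x$.* Split $[r_0,T)$ into at most $2\iota$ intervals on which $h_s$ is constant. Consecutive step sizes differ by a factor of at most 2. So on each interval, eq. (18) and Lemma 7(1,2) give

$$\Big\|\sum h_s(g_s-m_s)\Big\|\le140\tau^2,\qquad\sum h_s\|m_s\|\le70\tau^2+2\sum h_s\widehat G_s.$$

Lemma 2 applies on $[r_0,T)$ with $\Delta_s'=0$ and $A\lesssim\rho$. Thus $\sum_{s=r_0}^{T-1}h_s\|m_s\|\lesssim\rho/\gamma$, and by eq. (4),

$$\sum_{s=r_0}^{T-1}\|\Delta_s\|\le\frac{17\nu}\epsilon\sum_{s=r_0}^{T-1}h_s\|m_s\|\lesssim c'\tau.$$

Choose $c'$ so that this sum is at most $\tau/2$. Since $w_T-x_T=\sum_{s=r_0}^{T-1}\big(h_s(g_s-m_s)+\Delta_s\big)$,

$$\|w_T-x_T\|\le280\iota\tau^2+\tau/2\le\tau.$$

*Step 4: the risk stays small.* We have $\|w_T-x_{T-1}\|\le2\tau$, so $G_T\le2F_{T-1}$. Lemma 10(1) then gives $h_T\widehat G_T\le9\tau^2\le\tau$. Lemma 11 now applies on $[r_0,T]$ and yields $F_T\le4F_{r_0}\le4\kappa\nu$.

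Lemma 2 also applies through step $T$, and it shows that $\|w_s\|\lesssim\rho$ on $[r_0,T]$. Together with Lemma 10(3) and $F_s\le2\mathcal R(w_s)$, it gives

$$\sum_{s=r_0}^Th_sF_s\lesssim\rho^2,\qquad\sum_{s=r_0}^Th_s\widehat G_s\lesssim\frac\rho\gamma.\tag{19}$$

For the last claim of eq. (17), there are two cases.

1. If $T<2N$, then $h_TF_T\le8h_0\kappa\nu\le\kappa\tau^2$.
2. If $T\ge2N$, then $h_s\ge h_T/2$ on $[T-N,T]\subset[r_0,T]$. Lemma 11 with $r=T-N$ and eq. (19) give $h_TF_T\lesssim\rho^2/N$. By eq. (15), $h_TF_T\le\kappa\tau^2$.

This completes the induction.

*Step 5: conclusion.* Take $T=t$ and $r=\lceil t/2\rceil$. On $[r,t]$ we have $h_s=H$, and $Ht=c^2n/\iota^3$. By Lemma 11 and eq. (19),

$$\mathcal R(w_t)\le2F_t\le4\bar F_r\lesssim\frac{\rho^2}{Ht}\lesssim\frac{\iota^3\rho^2}n.$$

By Lemma 10(2) and eq. (19), $H\sum_{s=r}^t\operatorname{err}(w_s)\lesssim\rho/\gamma$. Dividing by $Ht$ gives the second bound. ∎

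## E PROOFS OF THE LOWER BOUNDS

We use the inequality of Dubins & Savage (1965). If $Z_i$ are martingale differences with conditional variances $V_i$, and $a,b>0$, then

$$\Pr\Big(\exists k:\ \sum_{i\le k}Z_i\ge a+b\sum_{i\le k}V_i\Big)\le\frac1{1+ab}.$$

*Proof of Theorem 5.* Let $\sigma=\frac12-2\gamma\in[\frac14,\frac12]$. Define three *hard* points

$$\tfrac12(1,-\sigma,-\sigma,0),\qquad\tfrac12(-\sigma,1,-\sigma,0),\qquad\tfrac12(-\sigma,-\sigma,1,0).$$

Give each probability $p/(3B)$, where $p$ is a small universal constant, and put the remaining mass on $(0,0,0,1)$. Assumption 1 holds with $u=\frac12(1,1,1,1)$.

Let $\Phi_s=(w_{s1}+w_{s2}+w_{s3})/\eta$. The hard points sum to $2\gamma(1,1,1,0)$. So whenever $\Phi_s\le0$, one of them is misclassified and $\operatorname{err}(w_s)\ge p/(3B)$.

Put $a_0=1/(4B\epsilon)$ and $\alpha=\min\{a_0,1\}$. The hypotheses give $\gamma\le4c\alpha$. The increment of $\Phi$ is

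$$I_s=\sum_{j\le3}f(-g_{sj}/\epsilon),\qquad f(x)=\frac x{1+|x|}.$$

Let $J\sim\mathrm{Bin}(B,p/B)$ count the hard points in the batch. Since $|f|\le1$ and $|f(x)-x|\le x^2$,

$$|I_s|\le\min\{3,\ 8J\gamma a_0+16J^2a_0^2\}\le24J^2\alpha^2.$$

Suppose $J=1$ and the hard point is $z$. With $a=2a_0|\ell'(\langle w_s,z\rangle)|$,

$$I_s=f(a)-2f(\sigma a)=\frac{a(4\gamma-\sigma a)}{(1+a)(1+\sigma a)}\le16\gamma^2.$$

If moreover $z$ is misclassified, then $a\ge a_0\ge32\gamma$ for small $c$, and so $I_s\le-\alpha^2/32$.

The count $J$ satisfies

$$p/2\le\Pr(J=1)\le\Pr(J\ge1)\le p,\qquad\mathbb E[J^2;J\ge2]\le2p^2,\qquad\mathbb EJ^4\le15p.$$

Hence, conditionally on any past with $\Phi_s\le0$, and for small enough $p$ and $c$,

$$\mathbb EI_s\le-\frac{p\alpha^2}{192}+16p\gamma^2+48p^2\alpha^2\le-\frac{p\alpha^2}{400},\qquad\mathbb EI_s^2\lesssim p\alpha^4.$$

Thus $\mathbb EI_s\le-c_1\operatorname{Var}(I_s)/\alpha^2$ for a universal $c_1>0$.

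The first three coordinates of $w_s$ stay zero until a batch contains a hard point. With probability at least $1/2$, the first such batch has $J=1$, and it leaves $\Phi\le-\alpha^2/32$. For $\Phi$ to become positive later, the sum of the subsequent centered increments must reach $\alpha^2/32+(c_1/\alpha^2)\sum\operatorname{Var}(I_s)$. By the Dubins–Savage inequality, this has probability at most $1/(1+c_1/32)$. So $\Phi_s\le0$ for all $s$ with probability bounded below by a universal constant. ∎

*Proof of Theorem 6.* Let $k=\lfloor1/\epsilon\rfloor$, and let $q\in\mathbb R^{k+2}$ be the unit vector whose last $k$ entries equal $1/\sqrt k$. Define

$$z_0=\tfrac12\mathbf e_1+\epsilon\sqrt k\,q,\qquad z_\pm=\pm\tfrac12\mathbf e_2-2\gamma q,\qquad J=\frac{(1-\beta_1)\sqrt k}{400\gamma}\le\frac B2.$$

Give each of $z_\pm$ probability $J/(4n)$, and give $z_0$ the rest. Assumption 1 holds with $u=(\mathbf e_1-q)/\sqrt2$. By Markov's inequality, with probability at least $1/2$, at most $J$ of the $n$ samples differ from $z_0$. Work on this event.

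By symmetry, the last $k$ coordinates of $w_s$ share a value $\alpha_s$. For any such coordinate $j$, the gradient has the form

$$-g_{s1}=y_s/2,\qquad-g_{sj}=\epsilon y_s-r_s.$$

Here $y_s\in[0,1]$ is $|\ell'(\langle w_s,z_0\rangle)|$ times the fraction of batch $s$ equal to $z_0$. The terms $r_s\ge0$ come from $z_\pm$ and satisfy

$$\sum_{s<t}r_s\le\frac{2\gamma J}{\sqrt k\,B}=\frac{1-\beta_1}{200B}\le\frac\epsilon{200}.$$

In particular $|g_{sj}|\le\epsilon$, so $D_{sj}\in[\epsilon,2\epsilon]$.

Let $T$ be the first time at which $\langle w_T,z_0\rangle>1$. For $s<\min\{T,t\}$ we have $y_s\ge1/8$. Then $-g_{sj}\in[\epsilon/10,\epsilon]$ and $-g_{s1}\in[1/16,1/2]$, and consequently

$$\eta_s/20\le\alpha_{s+1}-\alpha_s\le\eta_s,\qquad\langle w_{s+1}-w_s,z_0\rangle\le4\eta_s+k\epsilon\eta_s\le5\eta_s.$$

So $\alpha_s\ge0$ up to time $\min\{T,t\}$.

If $T\le t$, these inequalities give $\sum_{s<T}\eta_s\ge1/5$ and $\alpha_T\ge1/100$. By eq. (6) and $\eta_s\le\epsilon B$, the total decrease of $\alpha_s$ between times $T$ and $t$ is at most

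$$\sum_{s<t}\frac{\eta_s}\epsilon\sum_{i\le s}a_{s,i}r_i\le\frac B{1-\beta_1}\sum_{i<t}r_i\le\frac1{200}.$$

In either case, $\alpha_s\ge0$ for all $s\le t$. Then $\langle w_s,z_++z_-\rangle\le0$, so one of $z_\pm$ is misclassified and $\operatorname{err}(w_s)\ge J/(4n)$. The claim follows from $k\ge1/(2\epsilon)$. ∎
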